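# Model Averaging with Negative Weights for Conditional Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging for conditional generators uses weights in the simplex, because a response is produced by drawing the index of one generator. Negative weights can remove errors that all candidates share, but they leave no index to draw. We determine how many calls to black-box generators are needed to produce one response from a signed combination. Suppose that the combination is a probability distribution and that the sampler returns one of the generated responses. For every bounded integral probability metric, the minimax error with $N$ calls on average is $\max_{r\le N}\gamma_r\,r/N$ up to logarithmic factors, where $\gamma_r$ measures how well the metric separates distributions on $r+1$ points. With at most $N$ calls, $r/N$ is replaced by its square root. Random stopping thus improves the error in maximum mean discrepancy from $N^{-1/2}$ to nearly $N^{-1}$ for the Gaussian kernel, and to nearly $N^{-\min(1,s/d)}$ for Sobolev kernels of order $s$ in dimension $d$. The optimal sampler splits each draw into two parts before reading its sign. For the Gaussian kernel, the improvement is impossible if the combination is only close to a probability distribution in that discrepancy. We also establish asymptotic optimality for estimated signed gates.

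**Keywords:** conditional generative model, model averaging, signed mixture, Bernoulli factory, maximum mean discrepancy, minimax rate

## 1 Introduction

Many generative models are available only as services: a user supplies an input and receives a random response. When several such models address the same task, it is natural to combine them. Gong, He and Zhang (2026) develop a model averaging theory for this situation. Their methods, StaticMA and MoEMA, fit constant or input-dependent weights by a conditional maximum mean discrepancy (MMD). A response is generated by choosing a candidate at random according to the weights, so no density is needed.

This last step confines the weights to the simplex. In the averaging of point forecasts, that restriction is optional, and negative weights are useful when the candidates make similar errors. Generators that share training data may well make similar errors. If one generator produces a certain artefact 10% of the time and another produces it 20% of the time, every mixture produces it at least 10% of the time. Twice the first minus the second never does. However, one cannot call a generator with probability $-1$.

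In this paper, we ask what negative weights cost when the generators are black boxes. The cost is the number of generator calls per delivered response. For unconditional models, one large pool of draws could serve all later requests. For conditional models, each new input brings new unknown distributions, and the cost is paid again.

We study two samplers. The baseline, ProjMA, projects a signed empirical measure onto the probability distributions. Our main proposal, CancelMA, draws a batch of random size, postpones the part of the cancellation that the batch cannot resolve, and returns one of the generated responses. It therefore applies to images and text, where a feature vector cannot be turned back into a response.

The main result (Theorem 2) identifies the minimax error for every bounded integral probability metric (IPM), up to logarithmic factors, under both fixed and random budgets. It assumes that the signed combination is a probability distribution and requires nothing else of the generators. For the usual kernels, the lower bounds also cover samplers that synthesise new responses (Theorem 3). Theorem 4 treats arbitrary signed combinations, and Theorem 5 treats estimated gates. To our knowledge, optimal costs for sampling of this kind were previously known only in finite settings such as Bernoulli factories.

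Section 2 discusses earlier work and Section 3 states the problem. Sections 4 and 5 present the methods and their theory, Section 6 gives examples, and Section 7 lists what remains open. All proofs are in the Supplementary Material.

## 2 Related Work

### 2.1 Model Averaging and Generator Ensembles

Unrestricted combination weights are classical in forecasting (Granger and Ramanathan, 1984) and in the aggregation of evaluable densities (Rigollet and Tsybakov, 2007). For sample-only generators, Rezaei, Farnia and Li (2025) and Gong et al. (2026) use simplex weights. Song et al. (2026) determine the generation budget needed to compare two conditional generators. These works spend calls on evaluating or fitting models, whereas our cost remains when the weights are known. Diffusion guidance extrapolates between models (Ho and Salimans, 2022), but requires their scores.

### 2.2 Signed Mixtures and Bernoulli Factories

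With known densities, a signed mixture can be sampled by rejection (Bignami and De Matteis, 1971; Robert and Stoehr, 2024). Block and Polyanskiy (2023) study approximate sampling by selection when the density ratio is known. Without densities, Katz-Samuels, Blanchard and Scott (2019) estimate decontaminated distributions, and Andersen and Maier (2022) remove negative Monte Carlo weights by pooling nearby points.

The closest theory is that of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Huber (2016) shows that turning a $p$-coin into a $2p$-coin, given $2p\le1-\epsilon$, takes order $1/\epsilon$ flips on average. This is the two-point antecedent of our $N^{-1}$ rate. Extensions treat finitely many coins or outcomes (Dughmi et al., 2017; Paes Leme and Schneider, 2022; Paes Leme and Niazadeh, 2026). In our setting the response space is arbitrary, and no response need ever be seen twice.

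### 2.3 Online Learning and Multilevel Simulation

Our construction borrows several tools. The filter uses defensive forecasting (Vovk, Takemura and Shafer, 2005), the second-order update of Cesa-Bianchi, Mansour and Stoltz (2007), and chaining of experts as in Gaillard and Gerchinovitz (2015). Its kernel version uses the method of mixtures (see Abbasi-Yadkori et al., 2011). Random levels are standard in unbiased simulation (Rhee and Glynn, 2015), and recursive merging appears in distribution compression (Shetty et al., 2022). The lower bound in Theorem 4 uses moment matching as in Wu and Yang (2020).

## 3 Problem Setting and the Sampling Criterion

Let $P(\cdot\mid x)$ be the target distribution on a standard Borel space $\mathcal Y$, and let $Q^{(1)},\dots,Q^{(M)}$ be a pool of conditional generators. For a finite signed measure $\nu$ and a function class $\mathcal F$, write $\nu(f)=\int f\,d\nu$ and $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu(f)|$. When $\mathcal F$ is the unit ball of the reproducing kernel Hilbert space (RKHS) of a kernel $k$, this is the MMD norm $\|\nu\|_k$. The criterion of Gong et al. (2026) is
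$$\mathrm{cMMD}^2(P,Q)=\mathbb E_{X\sim P_X}\|P(\cdot\mid X)-Q(\cdot\mid X)\|_k^2,$$
and it remains meaningful for signed $Q$.

Except when discussing gates, we fix an input and omit it from the notation. For $w\in\mathbb R^M$ with $\sum_mw_m=1$, define
$$Q_w=\sum_mw_mQ^{(m)},\qquad \lambda=\sum_m\max(-w_m,0),\qquad L=\|w\|_1=1+2\lambda .$$
Let $Q_w^-$ be the negative part of the measure $Q_w$. We call the combination *admissible* if $Q_w^-=0$.

For example, let $Q^{(m)}=(1-\pi_m)P+\pi_mF$ for $m=1,2$, where $F$ is a shared failure distribution and $0<\pi_1<\pi_2$. Every simplex-valued gate has risk at least $\pi_1^2\,\mathrm{cMMD}^2(P,F)$. The weights $w=(\pi_2,-\pi_1)/(\pi_2-\pi_1)$ give the admissible combination $Q_w=P$.

**Definition 1.** A *sampler* knows $w$ and $\mathcal F$, calls the generators in an adaptive and possibly random order, and returns a response after $\tau$ calls. We denote the law of that response by $S$. The sampler has *fixed budget* $N$ if $\tau\le N$ always, and *random budget* $N$ if $\mathbb E\tau\le N$ for every pool. It is a *selector* if it always returns a response that it has received.

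Let $\mathcal E_N^{\rm fix}$ and $\mathcal E_N^{\rm ran}$ be the values of $\inf\sup\|S-Q_w\|_{\mathcal F}$ under the two budgets. The infimum is over selectors, and the supremum is over pools for which $Q_w$ is admissible. When many inputs are served, the total cost is governed by $\mathbb E\tau$, so the random budget is the natural one.

## 4 Signed Model Averaging Methodology

### 4.1 Signed Draws and ProjMA

A *signed draw* $(Z,\sigma)$ costs one call: choose $m$ with probability $|w_m|/L$, draw $Z\sim Q^{(m)}$, and set $\sigma=\operatorname{sign}(w_m)$. With $a(z)=\mathbb E(\sigma\mid Z=z)$, we have
$$Q_w(f)=L\,\mathbb E\{\sigma f(Z)\}=L\,\mathbb E\{a(Z)f(Z)\}.\tag{1}$$
Hence $\widehat\mu=(L/N)\sum_{t\le N}\sigma_t\delta_{Z_t}$ is unbiased for $Q_w$.

For MMD, ProjMA projects $\widehat\mu$ onto the closure of the probability measures in $\|\cdot\|_k$. It then samples from a probability measure within $1/(4N)$ of the projection. The projection can create a bias as large as the noise in $\widehat\mu$. The next construction avoids this.

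### 4.2 The Filter

Fix a power of two $R\ge128L$ and write $v_l=2^{-l}$. For $z\in\mathcal Y^T$, let $\mathcal N(v,z)$ be the least number of $\ell_\infty$-balls of radius $v$ that cover $\{(f(z_t))_{t\le T}:f\in\mathcal F\}$. Define
$$H_T(v)=\sup_{z\in\mathcal Y^T}\log\{1+\mathcal N(v,z)\},\qquad 
\Psi(R)=\inf_{\ell\ge1}\Big\{v_\ell+\frac1R\sum_{l=1}^{\ell}v_lH_{R^2}(v_l)\Big\}.$$
Fix an $\ell$ that attains the infimum within a factor of two.

The filter receives points $z_t$, signs $\sigma_t$ and *loads* $q_t\in[0,1]$ for $t\le T$, where $2R\le T\le R^2/64$. It keeps a load $b_t\in[0,q_t]$ and passes on $q_t-b_t$.

Let $\mathcal G$ consist of the all-one vector and the vectors with entries $g_t=\{f(z_t)-\min_sf(z_s)\}/2$, $f\in\mathcal F$. The map $f\mapsto g$ is 1-Lipschitz in $\ell_\infty$, so $\mathcal G$ has a $v_l$-cover of size at most $\exp H_{R^2}(v_l)$. For each $g\in\mathcal G$, choose a centre $\tilde g^l$ of this cover within $v_l$ of $g$, and put
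$$g^0=0,\qquad g^l=(\tilde g^l-v_l)_+,\qquad h^l=\frac{g^l-g^{l-1}}{4v_l},\qquad 1\le l\le\ell .$$
Let $\mathcal T_l$ be the finite set of vectors $h^l$ obtained in this way. We treat the sets $\mathcal T_l$ as disjoint.

Initialise $W_h=2^{-l-1}/|\mathcal T_l|$ for $h\in\mathcal T_l$, and set $B=1/2$ and $\eta=R/(40T)$. For $t=1,\dots,T$, proceed as follows.

1. If $\sum_{s<t}b_s\sigma_s\ge R$, set all remaining $b_s$ to zero and stop.
2. Compute $A=\sum_hW_hh_t$. If $A>0$, set $(\omega_t,p_t)=(B/(A+B),16\eta)$. Otherwise set $(\omega_t,p_t)=(1,1)$. Keep $b_t=q_t\omega_t$.
3. Read $\sigma_t$ and update
$$W_h\leftarrow W_h\{1-\eta b_th_t(\sigma_t-p_t)\},\qquad B\leftarrow B\{1+\eta(q_t-b_t)(\sigma_t-p_t)\}.$$

The weights $W_h$ grow if the kept part becomes negative on a nonnegative test function. The weight $B$ grows if too much mass is passed on. Step 2 prevents their sum from growing. Each load is split before its sign is read, so the part passed on has a nonnegative mean measure whenever $Q_w$ is admissible.

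### 4.3 CancelMA

Let $J=\log_2(R/64)$ and $T_j=2^jR$. CancelMA repeats the following round, with fresh randomness, until a response is returned.

1. Choose $j\in\{1,\dots,J\}$ with probability $2^{-j}$. With the remaining probability, end the round.
2. Take $T_j$ signed draws, all with load one. For $i=1,\dots,j$, split them into consecutive blocks of length $T_i$, filter each block, and replace the loads by those passed on.
3. Form $\chi=\sum_tb_t\sigma_t\delta_{Z_t}$ from the loads kept in the last pass. Among measures $\rho=\sum_t\rho_t\delta_{Z_t}$ with $\rho_t\ge0$ and total mass $\max\{\chi(\mathcal Y),0\}$, find one that minimises $\|\rho-\chi\|_{\mathcal F}$.
4. Return $Z_t$ with probability $\rho_t/(2R)$. With the remaining probability, end the round.

### 4.4 Estimating a Signed Gate

Let $\mathcal W_n$ be a finite class of signed gates $x\mapsto w(x)$. Applying either sampler at each input turns a gate $w$ into a conditional generator $S_w$. Given data $\mathcal D_n=\{(x_i,y_i)\}_{i\le n}$, draw $Y'_{i,w}$ and $Y''_{i,w}$ independently from $S_w(\cdot\mid x_i)$. We set $\widehat S=S_{\widehat w}$, where
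$$\widehat w\in\arg\min_{w\in\mathcal W_n}\frac1n\sum_{i=1}^n\{k(Y'_{i,w},Y''_{i,w})-2k(y_i,Y'_{i,w})\}.\tag{2}$$
This is the sample criterion of Gong et al. (2026), applied to the delivered responses. The user need not know which gates are admissible.

## 5 Theoretical Results

We first treat admissible combinations, then arbitrary combinations, and finally estimated gates. The following condition is in force throughout.

**Assumption 1.** The class $\mathcal F$ is convex and symmetric, and its members are measurable with values in $[-1,1]$. Every member is a pointwise limit of a sequence from a fixed countable subclass.

Passing to the symmetric convex hull does not change an IPM. The countability condition only ensures that suprema, covers and minimisers can be chosen measurably. Assumption 1 holds for the unit ball of a separable RKHS with a measurable kernel satisfying $k(y,y)\le1$.

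### 5.1 Minimax Rates for Admissible Combinations

**Theorem 1.** *CancelMA is a selector. For every pool, it satisfies $\mathbb E\tau\le4LR\log_2R$ and*
$$\|S-Q_w\|_{\mathcal F}\le C_*L\,\Psi(R)\log R+4Q_w^-(\mathcal Y),$$
*where $C_*$ is an absolute constant.*

Entropy bounds for estimating $Q_w$ involve the square root of entropy divided by sample size. The bound in Theorem 1 has no square root. It does not depend on $M$, and it requires no margin between $Q_w$ and the boundary of the nonnegative measures. The proof is in Subsections A.1 and A.2. To show that the bound is nearly optimal, we use the following quantity.

**Definition 2.** For $r\ge1$ and $\theta>0$, let
$$\gamma_r=\sup_{y_0,\dots,y_r\in\mathcal Y}\ \inf_{\|c\|_1=1}\Big\|\sum_{i=1}^rc_i(\delta_{y_i}-\delta_{y_0})\Big\|_{\mathcal F},\qquad 
\Lambda_\theta(N)=\max_{1\le r\le N}\gamma_r\Big(\frac rN\Big)^\theta .$$

Thus $\gamma_r$ compares the IPM with total variation on the best-separated set of $r+1$ responses.

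**Theorem 2.** *Let $\lambda>0$. There are constants $c,C>0$, depending only on $\lambda$, such that for every $\mathcal F$ and every $N\ge2$,*
$$c\,\Lambda_1(N)\le\mathcal E_N^{\rm ran}\le C\,\Lambda_1(N)\log^5N,\qquad 
c\,\Lambda_{1/2}(N)\le\mathcal E_N^{\rm fix}\le C\,\Lambda_{1/2}(N)\log^2N .$$

Theorem 2 gives the cost of negative weights for each metric individually, including MMD with any fixed feature map. Its proof is in Subsections A.3 and A.4. For standard kernels, the logarithmic factors are smaller, and synthesising new responses does not improve the exponent.

**Theorem 3.** *Let $\mathcal Y=[0,1]^d$, $\lambda>0$ and $N\ge2$, and let the metric be MMD. The following bounds hold whether the infimum is over selectors or over all samplers. The constants depend on $k$ and $\lambda$.*

*(i) If $k$ is continuous and nonconstant, then $cN^{-1/2}\le\mathcal E_N^{\rm fix}\le CN^{-1/2}$.*

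*(ii) If the RKHS is the Sobolev space $H^s([0,1]^d)$ with an equivalent norm, where $s>d/2$, then*
$$cN^{-\min(1,s/d)}\le\mathcal E_N^{\rm ran}\le CN^{-\min(1,s/d)}\log^3N .$$

*(iii) If $k$ is a Gaussian kernel, then $cN^{-1}\le\mathcal E_N^{\rm ran}\le CN^{-1}\log^2N$.*

Smoothness of the kernel does not affect the fixed-budget rate. Under a random budget it improves the exponent until $s=d$. The proof is in Subsection A.5.

The covers in the filter can be exponentially large. For kernels they can be avoided, as shown in Subsection A.6.

**Proposition 1.** *Let $\mathcal I_T$ be the supremum of $\log\det(I+G)$ over Gram matrices $G$ of $k+1$ at $T$ points. There is a version of the filter in which $A$ is a closed-form Gaussian integral, and for which Theorem 1 holds with $(1+\mathcal I_{R^2})/R$ in place of $\Psi(R)$.*

A round then requires only linear algebra and one convex quadratic programme. For a Gaussian kernel on the cube, $\mathcal I_T=O(\log^{d+1}T)$. This follows from Theorem 5 of Srinivas et al. (2010), since the constant kernel adds at most $\log(1+T)$. The resulting error is $O(N^{-1}\log^{d+3}N)$.

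### 5.2 Rates for Arbitrary Signed Combinations

An inadmissible $Q_w$ may still approximate the target well. One might hope to replace $Q_w^-(\mathcal Y)$ in Theorem 1 by the MMD from $Q_w$ to the probability measures. The next result rules this out.

**Theorem 4.** *(i) For every pool and every probability measure $P$, ProjMA satisfies*
$$\|S-P\|_k^2\le\|Q_w-P\|_k^2+(L^2+1)/N .$$

*(ii) Let $k$ be a Gaussian kernel on $[0,1]^d$, and fix $\lambda,\kappa,K>0$. For all large $N$ and every sampler with random budget $N$, there are a pool and a probability measure $P$ such that*
$$\|Q_w-P\|_k\le N^{-K}\qquad\text{and}\qquad\|S-P\|_k\ge N^{-1/2-\kappa}.$$

For the Gaussian kernel, the optimal excess squared MMD over arbitrary combinations is therefore $N^{-1+o(1)}$. For an admissible combination equal to the target, it is $N^{-2+o(1)}$. The proof is in Subsection A.7.

### 5.3 Asymptotic Optimality with Estimated Gates

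**Assumption 2.** The data are i.i.d. and the generators are fixed. The class $\mathcal W$ consists of measurable gates with $\sum_mw_m(x)=1$ and $\|w(x)\|_1\le\bar L$. The finite set $\mathcal W_n\subset\mathcal W$ is an $n^{-1/2}$-net of $\mathcal W$ in the norm $\sup_x\|w(x)\|_1$.

Put $\Delta_n=\bar L\{\log(2|\mathcal W_n|)/n\}^{1/2}$. For constant weights, one can take $\log|\mathcal W_n|\le M\log(3\bar L\sqrt n)$. Let $\xi=\inf_{w\in\mathcal W}\mathrm{cMMD}^2(P,Q_w)$. Let $\xi^+$ be the same infimum over gates that are admissible at almost every input. These include all simplex-valued gates in $\mathcal W$.

**Theorem 5.** *Under Assumption 2, with $C$ an absolute constant, the following hold.*

*(i) With ProjMA, $\ \mathbb E\,\mathrm{cMMD}^2(P,\widehat S)\le\xi+(\bar L^2+1)/N+C\Delta_n$.*

*(ii) With CancelMA, $R\ge128\bar L$ and $\epsilon_R=C_*\bar L\Psi(R)\log R$,*
$$\mathbb E\,\mathrm{cMMD}^2(P,\widehat S)\le(\sqrt{\xi^+}+\epsilon_R)^2+C\Delta_n .$$

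*(iii) Let $P_X$ be nonatomic and fix a constant $w$ with $\lambda>0$. Consider any procedure that is trained on $\mathcal D_n$ and a bounded number of generator calls, and then acts at each input as a selector with random budget $N$. For some pool with $P=Q_w$, its expected $\mathrm{cMMD}^2$ is at least $c\Lambda_1(N)^2$, where $c>0$ depends only on $\lambda$.*

The expected risk of ProjMA is thus at most $\{1+o(1)\}\xi$ when $\Delta_n+\bar L^2/N=o(\xi)$. That of CancelMA is at most $\{1+o(1)\}\xi^+$ when $\Delta_n+\epsilon_R^2=o(\xi^+)$. Both oracle risks can be smaller than the simplex oracle risk by an arbitrary factor. Part (iii) shows that training cannot replace the calls made at a new input. The proof is in Subsection A.8.

## 6 Examples

The table lists the minimax errors for admissible combinations, up to logarithmic factors.

| Metric | Fixed budget | Random budget |
|---|---|---|
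| Gaussian MMD on $[0,1]^d$ | $N^{-1/2}$ | $N^{-1}$ |
| Laplace MMD on $[0,1]^d$ | $N^{-1/2}$ | $N^{-(d+1)/(2d)}$ |
| Kolmogorov distance on $\mathbb R$ | $N^{-1/2}$ | $N^{-1}$ |
| Wasserstein-1 distance on $[0,1]^d$ | $N^{-\min(1/2,1/d)}$ | $N^{-1/d}$ |
| Total variation on $D$ points, $2\le D\le N$ | $(D/N)^{1/2}$ | $D/N$ |

The first two rows follow from Theorem 3, since the Laplace kernel has $s=(d+1)/2$. The others follow from Theorem 2. Alternating signs give $\gamma_r\asymp1/r$ for the Kolmogorov distance, and packing gives $\gamma_r\asymp r^{-1/d}$ for the Wasserstein distance. For total variation, $\gamma_r\asymp1$ when $r<D$ and $\gamma_r=0$ otherwise.

Feature spaces of very high dimension behave differently. If $N+1$ responses have orthonormal features, a Gaussian kernel of fixed bandwidth on those features has $\gamma_N\ge cN^{-1/2}$. Random stopping then gives selectors no improvement in order.

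## 7 Discussion

Negative weights can be used with black-box conditional generators, at a cost determined by the sequence $\gamma_r$. For Gaussian MMD in fixed dimension, accuracy $\epsilon$ takes about $\epsilon^{-1}$ calls when the budget is random and the combination is admissible. It takes about $\epsilon^{-2}$ calls if either condition is dropped.

We have not determined the exact logarithmic factors, or the optimal rate for inadmissible combinations under Sobolev kernels. The gate estimator (2) searches a net and is not computationally efficient. Our constants are not optimised, and we report no numerical experiments.

## Supplementary Material: Proofs

### A.1 Properties of the Filter

**Lemma 1.** *Suppose that $2R\le T\le R^2/64$ and $\sum_tq_t\sigma_t\le2R$. For an absolute constant $C$ and $\varepsilon=C\Psi(R)$, the filter satisfies*
$$\sum_tb_t\sigma_t\le R+1,\qquad\sum_t(q_t-b_t)\sigma_t\le R,\tag{3}$$
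$$\sum_tb_t\sigma_tg_t\ge-\varepsilon T\qquad\text{for all }g\in\mathcal G.\tag{4}$$

*Proof.* Let $g\in\mathcal G\subset[0,1]^T$. For all $l\ge0$ we have $0\le g^l\le g$ and $g-g^l\le2v_l$. Hence $|h_t^l|\le\min\{1,g_t/(4v_l)\}$. Summing two geometric series gives
$$\sum_{l=1}^\ell4v_l(h_t^l)^2\le\sum_{l\ge1}\min\Big(4v_l,\frac{g_t^2}{4v_l}\Big)\le4g_t.\tag{5}$$

Since $\eta\le1/80$, we have $16\eta\le p_t\le1$, and every update factor lies within $1/40$ of one. At step $t$, the total $B+\sum_hW_h$ changes by
$$\eta q_t(\sigma_t-p_t)\{(1-\omega_t)B-\omega_tA\}.\tag{6}$$
If $A>0$, the braces vanish. If $A\le0$, the change is $\eta q_t(\sigma_t-1)|A|\le0$. The total starts at most one, so every weight stays in $(0,1]$.

*Proof of (3).* The kept sum moves by at most one per step and is frozen once it reaches $R$. This gives the first inequality. If the kept sum reaches $R$, the sum passed on is at most $2R-R=R$.

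Otherwise all $T$ steps are executed. From $B\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\eta\sum_t(q_t-b_t)(\sigma_t-p_t)\le4\eta^2T+\log2 .$$
Since $p_t=16\eta$ whenever $q_t>b_t$,
$$\sum_t(q_t-b_t)\sigma_t\le20\eta T+\frac{\log2}{\eta}=\frac R2+\frac{40T\log2}{R}\le R .$$

*Proof of (4).* All sums over $t$ now run over the executed steps, as $b_t=0$ at the others. Each $h\in\mathcal T_l$ is determined by two cover centres. Its initial weight is therefore at least $e^{-D_l}$, where $D_l=(l+1)\log2+2H_{R^2}(v_l)$. From $W_h\le1$ and the same logarithmic inequality,
$$\sum_tb_th_t(\sigma_t-p_t)\ge-4\eta\sum_tb_th_t^2-D_l/\eta .$$
Apply this to $h^l$, multiply by $4v_l$, and sum over $l$. Using (5), $\sum_l4v_lh^l=g^\ell$ and $\|g-g^\ell\|_\infty\le2v_\ell$, we obtain
$$\sum_tb_tg_t(\sigma_t-p_t)\ge-16\eta\sum_tb_tg_t-\frac4\eta\sum_{l\le\ell}v_lD_l-4v_\ell T .$$
Because $p_t\ge16\eta$, it follows that
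$$\frac1T\sum_tb_t\sigma_tg_t\ge-4v_\ell-\frac{160}R\Big\{3\log2+2\sum_{l\le\ell}v_lH_{R^2}(v_l)\Big\}.$$
Since $H_{R^2}\ge\log2$, the right side is at least $-C\Psi(R)$. ∎

### A.2 Proof of Theorem 1

In the first pass, blocks have length $2R$, so Lemma 1 applies. Each later block joins two earlier ones. By (3), its signed load sum is at most $2R$, and the lemma applies again. In particular, $\rho(\mathcal Y)\le R+1\le2R$, so the sampler is well defined.

*Step 1: the kept part is nearly nonnegative.* Consider a batch of height $j$ and put $m=\chi(\mathcal Y)$. Taking $g\equiv1$ in (4) gives $0\le m_+-m\le\varepsilon T_j$. The restriction of $\mathcal F$ to the batch is bounded, convex and symmetric. The minimax theorem therefore yields
$$\|\rho-\chi\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big\{m_+\min_tf(Z_t)-\chi(f)\Big\}.$$
If $g\in\mathcal G$ corresponds to $f$, the expression in braces equals $(m_+-m)\min_tf(Z_t)-2\sum_tb_t\sigma_tg_t$. By (4),
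$$\|\rho-\chi\|_{\mathcal F}\le3\varepsilon T_j,\qquad0\le\rho(\mathcal Y)-\chi(\mathcal Y)\le\varepsilon T_j.\tag{7}$$

*Step 2: the levels telescope.* Write $\chi^{(j)}$ and $\rho^{(j)}$ for the measures of a batch of height $j$, and $q_t^{(j)}$ for its loads after the last pass. Define
$$\mu_0=Q_w,\qquad\mu_j=\frac L{T_j}\,\mathbb E\sum_{t\le T_j}q_t^{(j)}\sigma_t\delta_{Z_t}.$$
Before the last pass, the batch consists of two copies in law of a processed batch of height $j-1$. For $j=1$ these are unprocessed draws, to which (1) applies. Hence $\mu_{j-1}=(L/T_j)\mathbb E\chi^{(j)}+\mu_j$, and
$$Q_w=\sum_{j=1}^J\frac L{T_j}\mathbb E\chi^{(j)}+\mu_J.\tag{8}$$

*Step 3: the remainder is small.* By (3), $\mu_J(\mathcal Y)\le LR/T_J=64L/R$.

By induction over the passes, $q_t^{(J)}$ is a function of all the points and of $\sigma_1,\dots,\sigma_{t-1}$. Given these variables, $\sigma_t$ has mean $a(Z_t)$. For every measurable set $E$, (1) therefore gives
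$$\mu_J(E)=\frac L{T_J}\sum_t\mathbb E\{q_t^{(J)}a(Z_t)\mathbf 1_E(Z_t)\}\ge-Q_w^-(E).$$
Consequently $|\mu_J|(\mathcal Y)\le64L/R+2Q_w^-(\mathcal Y)$.

*Step 4: the output law and the cost.* Let $\nu=\sum_j(L/T_j)\mathbb E\rho^{(j)}$. A round returns a point of $E$ with probability $\nu(E)/(2L)$. By (7) and (8),
$$\nu(\mathcal Y)\ge1-64L/R\ge1/2 .$$
Thus $S=\nu/\nu(\mathcal Y)$, and the expected number of rounds is at most $4L$. A round costs $\sum_j2^{-j}T_j=JR$ calls on average. Wald's identity gives $\mathbb E\tau\le4LJR$.

By (7), (8) and Step 3, both $\|\nu-Q_w\|_{\mathcal F}$ and $|\nu(\mathcal Y)-1|$ are at most
$$3LJ\varepsilon+64L/R+2Q_w^-(\mathcal Y).$$
Finally, $\|S-\nu\|_{\mathcal F}\le|\nu(\mathcal Y)-1|$ and $\Psi(R)\ge(\log2)/(2R)$. The stated bound follows. ∎

### A.3 A Lower Bound on a Finite Alphabet

**Lemma 2.** *Let $\lambda>0$ and $1\le r\le N$. Put $\theta=1$ for a random budget and $\theta=1/2$ for a fixed budget. There are pools on $\{0,\dots,r\}$, indexed by $\beta\in\{-1,0,1\}^r$, with admissible combinations $P_\beta$, such that every sampler with budget $N$ satisfies*
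$$\bar e:=3^{-r}\sum_\beta\sum_{i=1}^r|S_\beta(i)-P_\beta(i)|\ge c_\lambda(r/N)^\theta .$$

*Proof.* Let $0<\delta\le\delta_0=\min(1/2,1/\lambda)$. Set all generators with negative weight equal to $Q_-$ and all others equal to $Q_+$, where
$$Q_-(i)=\frac{1-\delta\beta_i}{4r},\qquad Q_+(i)=\frac\lambda{1+\lambda}\cdot\frac{1+\delta}{4r},\qquad1\le i\le r .$$
The remaining mass is placed at $0$, so $Q_-(0)\ge1/2$. Then $P_\beta(i)=\pi(1+\beta_i)$ with $\pi=\lambda\delta/(4r)$, and $P_\beta(0)\ge1/2$. Each combination is thus admissible.

Fix $i$ and $\beta$ with $\beta_i=0$. Let $\beta^\pm$ be obtained by setting that coordinate to $\pm1$. Consider a run with $\tau\le T:=r/\delta^2$, in which the calls to $Q_-$ return $i$ exactly $K_i$ times and $0$ exactly $K_0$ times. The likelihood ratios of $\beta^\pm$ to $\beta$ are
$$\mathcal L_\pm=(1\mp\delta)^{K_i}(1\pm\zeta)^{K_0},\qquad\zeta=\frac{\delta}{4rQ_-(0)}\le\frac\delta{2r}.$$

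If $K_i\ge2/\delta^2$, then $\log\mathcal L_-\ge K_i\delta/2-2\zeta T\ge0$. Otherwise,
$$\mathcal L_+\mathcal L_-\ge\exp(-2\delta^2K_i-2\zeta^2T)\ge e^{-5},$$
so either $\mathcal L_+\ge4$ or $\mathcal L_-\ge e^{-5}/4$. In all cases, $1\le\mathcal L_+/4+C_0\mathcal L_-$ with $C_0=4e^5$. Integrating over the runs that return $i$ gives
$$\mathbb P_\beta(Y=i,\ \tau\le T)\le\tfrac14S_{\beta^+}(i)+C_0S_{\beta^-}(i).$$

The target probabilities of $i$ under $\beta^-$, $\beta$ and $\beta^+$ are $0$, $\pi$ and $2\pi$. With $e_\beta(i)=|S_\beta(i)-P_\beta(i)|$, it follows that
$$\pi/2\le C_0\{e_{\beta^-}(i)+e_\beta(i)+e_{\beta^+}(i)\}+\mathbb P_\beta(Y=i,\ \tau>T).$$
Sum over $i$ and over the $3^{r-1}$ vectors with $\beta_i=0$, and divide by $3^r$. We obtain
$$\lambda\delta/24\le C_0\bar e+\max_\beta\mathbb P_\beta(\tau>r/\delta^2).$$

For a fixed budget, take $\delta=\delta_0\sqrt{r/N}$, so that the last term vanishes. For a random budget, take $\delta=\min(\delta_0,\lambda/48)\,r/N$. Markov's inequality then bounds the last term by $N\delta^2/r\le\lambda\delta/48$. ∎

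### A.4 Proof of Theorem 2

*Lower bounds.* Fix $r\le N$ with $\gamma_r>0$. Choose points $y_0,\dots,y_r$ that attain at least $\gamma_r/2$ in Definition 2, and place the pools of Lemma 2 on them. A selector returns one of these points, so
$$\|S_\beta-P_\beta\|_{\mathcal F}\ge\frac{\gamma_r}2\sum_{i\ge1}|S_\beta(i)-P_\beta(i)| .$$
Apply Lemma 2 and maximise over $r$.

*An entropy bound.* The case $\gamma_1=0$ is trivial. Otherwise, fix $y_*$ and replace each $f$ by $\{f-f(y_*)\}/\gamma_1$. This preserves Assumption 1 and rescales both sides of the theorem equally. We may thus assume that $\gamma_1=1$, so that $\Lambda_\theta:=\Lambda_\theta(N)\ge N^{-\theta}$. We may also assume that $N$ is large and $\Lambda_\theta<1/8$, because every selector has error at most 2.

A finite set is *$v$-shattered* if there are levels $u_i$ such that each sign pattern $s$ has an $f_s\in\mathcal F$ with $s_i\{f_s(y_i)-u_i\}\ge v$ for all $i$. Let $\operatorname{fat}(v)$ be the largest size of such a set. The function $(f_s-f_{-s})/2$ lies in $\mathcal F$, and its value at $y_i$ has sign $s_i$ and modulus at least $v$. Hence, if $r+1$ points are $v$-shattered and $1\le r\le N$, then
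$$v\le\gamma_r\le\Lambda_\theta(N/r)^\theta .$$
For $v>\Lambda_\theta$, this excludes $r=N$ and gives $\operatorname{fat}(v)\le1+N(\Lambda_\theta/v)^{1/\theta}$.

Theorem 12.8 of Anthony and Bartlett (1999) implies that, for $[-1,1]$-valued classes, $0<v\le1$ and $T\ge\operatorname{fat}(v/4)$,
$$H_T(v)\le C\{1+\operatorname{fat}(v/4)\}\log^2(2T/v).$$
Let $\ell$ be the largest integer with $v_\ell>4\Lambda_\theta$. Then $1\le\ell\le\log_2N$ and $v_\ell\le8\Lambda_\theta$. Moreover,
$$H_{N^2}(v_l)\le CN(\Lambda_\theta/v_l)^{1/\theta}\log^2N,\qquad l\le\ell.\tag{9}$$
The same bound holds for $H_T$ whenever $T\le N^2$.

*Random budget.* Let $R$ be the largest power of two with $4LR\log_2R\le N$. Then $R\ge cN/\log N$. By (9) with $\theta=1$, we have $\Psi(R)\le C\Lambda_1\log^4N$. Theorem 1 gives the upper bound.

*Fixed budget.* Let $\widehat\rho$ be a probability measure on $Z_1,\dots,Z_N$ that is closest to $\widehat\mu$ in $\|\cdot\|_{\mathcal F}$, and sample from it. By admissibility, the measure
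$$\tilde\mu=\mathbb E(\widehat\mu\mid Z_1,\dots,Z_N)=\frac LN\sum_ta(Z_t)\delta_{Z_t}$$
is nonnegative. It is therefore within $|\tilde\mu(\mathcal Y)-1|$ of a probability measure on the sample. Its mass has mean one and variance at most $L^2/N$. The triangle inequality and Jensen's inequality give
$$\|S-Q_w\|_{\mathcal F}\le\mathbb E\|\widehat\rho-Q_w\|_{\mathcal F}\le3\,\mathbb E\|\widehat\mu-Q_w\|_{\mathcal F}+L/\sqrt N.\tag{10}$$
By symmetrisation and Dudley's chaining bound,
$$\mathbb E\|\widehat\mu-Q_w\|_{\mathcal F}\le CL\Big\{v_\ell+N^{-1/2}\sum_{l\le\ell}v_l\sqrt{H_N(v_l)}\Big\}.$$
By (9) with $\theta=1/2$, the right side is at most $C\Lambda_{1/2}\log^2N$. ∎

### A.5 Proof of Theorem 3

*Upper bounds.* Part (i) follows from (10) and $\mathbb E\|\widehat\mu-Q_w\|_k^2\le L^2/N$.

For $s>d/2$, a ball of $H^s([0,1]^d)$ has uniform-norm entropy at most $Cv^{-d/s}$ (Birman and Solomyak, 1967). Hence $\Psi(R)$ is $O(R^{-s/d})$ for $s<d$, is $O(R^{-1}\log R)$ for $s=d$, and is $O(R^{-1})$ for $s>d$. The Gaussian unit ball is bounded in $H^{d+1}$, so it falls under the last case. Apply Theorem 1 with $R\asymp N/\log N$.

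*Lower bounds.* Suppose that nonnegative functions $\phi_1,\dots,\phi_r$ and points $y_0,\dots,y_r$ satisfy $\sum_i\phi_i\le1$ and $\phi_i(y_j)=\mathbf 1\{i=j\}$. Suppose also that every signed sum $\gamma\sum_i\pm\phi_i$ belongs to $\mathcal F$ up to an additive constant.

Given any sampler, relabel its output $Y$ as $i$ with probability $\phi_i(Y)$, and as $0$ otherwise. This produces a sampler on $\{0,\dots,r\}$. For the pools of Lemma 2,
$$\|S_\beta-P_\beta\|_{\mathcal F}\ge\gamma\sum_{i\ge1}|S_\beta(\phi_i)-P_\beta(i)| .$$
The worst-case error is therefore at least $c\gamma(r/N)^\theta$.

For a continuous nonconstant kernel, take a nonconstant $f\in\mathcal F$ and set $\phi_1=(f-\min f)/(\max f-\min f)$. With $r=1$, this gives the lower bounds $cN^{-1/2}$ and $cN^{-1}$.

For a Sobolev kernel, take $r=N$ disjoint smooth bumps of height one and width of order $r^{-1/d}$. Every signed sum has $H^s$-norm at most $Cr^{s/d}$. This follows by differentiation for integer $s$ and by interpolation otherwise. Thus $\gamma=cN^{-s/d}$ is allowed, which completes (ii). ∎

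### A.6 Proof of Proposition 1

Let $G$ be the Gram matrix of $k+1$ on the block. Index the weights by $h\sim N(0,G)$, start from $W_h=1/2$, and use
$$W_h\leftarrow W_h\exp[-b_t\{\eta h_t(\sigma_t-p_t)+2\eta^2h_t^2\}],\qquad A=\eta^{-1}\mathbb E_h\{W_h\psi(\eta h_t)\},$$
where $\psi(x)=\frac12e^{-2x^2}\sinh(2x)$. The rest of the filter is unchanged. The quantity $A$ is a difference of two Gaussian integrals.

For $|u|\le2$, convexity gives $e^{-xu}\le\cosh(2x)-(u/2)\sinh(2x)$. Since $\cosh(2x)\le e^{2x^2}$, we have $e^{-xu-2x^2}\le1-u\psi(x)$. Also, $y^b\le1-b+by$ for $y>0$ and $b\in[0,1]$. The change in $B+\mathbb E_hW_h$ is therefore at most (6), and the proof of (3) is unchanged.

At termination, $\mathbb E_he^{-U(h)}\le2$, where
$$U(h)=\sum_tb_t\{\eta h_t(\sigma_t-p_t)+2\eta^2h_t^2\}.$$
Completing the square gives
$$\mathbb E_he^{-U(h)}=\det\{I+4\eta^2G^{1/2}\operatorname{diag}(b)G^{1/2}\}^{-1/2}\max_{u\in\mathbb R^T}e^{-U(G^{1/2}u)-\|u\|_2^2/2}.$$
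Every $g\in\mathcal G$ is the restriction of a function of norm at most one in the RKHS of $k+1$. It thus equals $G^{1/2}u$ for some $u$ with $\|u\|_2\le1$. Hence $U(g)\ge-(2+\mathcal I_T)$. Since $g_t^2\le g_t$ and $p_t\ge16\eta$, inequality (4) holds with $\varepsilon=40(2+\mathcal I_{R^2})/R$. Subsection A.2 now applies with this $\varepsilon$. ∎

### A.7 Proof of Theorem 4

*(i)* Projection onto a closed convex set in a Hilbert space does not increase the distance to a point of that set. Probability measures are at MMD distance at most 2, so the tolerance $1/(4N)$ adds at most $1/N$ to the squared distance. By Jensen's inequality and unbiasedness,
$$\|S-P\|_k^2\le\mathbb E\|\widehat\mu-P\|_k^2+1/N\le\|Q_w-P\|_k^2+(L^2+1)/N .$$

*(ii)* Fix integers $r,D\ge1$ and $\zeta\in(0,1)$. Constants below may depend on them. Let $u>0$ be small and put $v=u^\zeta$. The targets and generators will be supported on the first coordinate axis.

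*Targets.* For $e\in\{0,1\}$, let $P_e$ put mass $2^{2-2r}\binom{2r-1}{j}$ at $ju$ for each $j\in\{0,\dots,2r-1\}$ of parity $e$. Then $P_0-P_1$ is a multiple of a finite difference of order $2r-1$. For smooth $\varphi$,
$$|(P_0-P_1)(\varphi)|\le u^{2r-1}\sup_{[0,2ru]}|\varphi^{(2r-1)}|.\tag{11}$$

*Generators.* Let $\varphi_0,\dots,\varphi_D$ be the Lagrange polynomials for the nodes $0,\dots,D$, and define
$$\nu_e=\sum_{j=0}^DP_e\{\varphi_j(\cdot/v)\}\,\delta_{jv}.$$
This signed measure agrees with $P_e$ on polynomials of degree at most $D$. Its mass at $jv$ tends to $\mathbf 1\{j=0\}$ as $u\to0$. For small $u$, both measures are supported in $[0,Dv]$. Functions in the Gaussian unit ball have uniformly bounded derivatives of each fixed order, so Taylor's theorem gives
$$\|\nu_e-P_e\|_k\le Cv^{D+1}.\tag{12}$$

Let the generators with negative weight equal the uniform distribution $Q_-$ on $\{0,v,\dots,Dv\}$. Let all others equal $Q_{+,e}=(\nu_e+\lambda Q_-)/(1+\lambda)$. For small $u$, this is a probability measure whose masses are bounded away from zero, and $Q_w=\nu_e$. By (11),
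$$\mathrm{KL}(Q_{+,0},Q_{+,1})\le C(u/v)^{4r-2}.$$

*The two outputs overlap.* Choose $u$ so that $(u/v)^{4r-2}=c_0/N$, with $c_0$ small. By the chain rule and Pinsker's inequality, the two laws of the run up to $4N$ calls are within $1/4$ in total variation. Also, $\mathbb P(\tau>4N)\le1/4$. Hence $S_0(E)\le S_1(E)+1/2$ for every $E$, and the common part $S_0\wedge S_1$ has mass at least $1/2$.

*The overlap forces an error.* Define
$$f_e(y)=k(y,0)\prod_{0\le j\le2r-1,\ j\equiv e\ (\mathrm{mod}\ 2)}(y_1-ju)^2 .$$
Each function $k(y,0)y_1^i$ belongs to the Gaussian RKHS, so the norms of $f_0$ and $f_1$ are bounded uniformly in $u$. Moreover, $f_e\ge0$ and $P_e(f_e)=0$. Every $y_1$ is at distance at least $u/2$ from all the even nodes or from all the odd nodes. Thus $f_0+f_1\ge cu^{2r}$ on the cube, and
$$S_0(f_0)+S_1(f_1)\ge(S_0\wedge S_1)(f_0+f_1)\ge cu^{2r}/2 .$$
For some $e$, it follows that
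$$\|S_e-P_e\|_k\ge c'N^{-r/\{(1-\zeta)(2r-1)\}} .$$
Choose $r$ and $\zeta$ so that $r/\{(1-\zeta)(2r-1)\}<1/2+\kappa$. Then choose $D$ so that the bound in (12) is $o(N^{-K})$. ∎

### A.8 Proof of Theorem 5

For each $w$, the summands in (2) are independent and bounded by 3 in absolute value. Their mean is $\mathrm{cMMD}^2(P,S_w)$ minus a constant that does not depend on $w$. Hoeffding's maximal inequality gives
$$\mathbb E\,\mathrm{cMMD}^2(P,\widehat S)\le\min_{w'\in\mathcal W_n}\mathrm{cMMD}^2(P,S_{w'})+C\Delta_n .$$
Fix $w\in\mathcal W$ and a net point $w'$ within $n^{-1/2}$ of it. At every input, $|Q_{w'}-Q_w|(\mathcal Y)\le n^{-1/2}$.

*(i)* We have $\|Q_{w'}-P\|_k^2\le\|Q_w-P\|_k^2+2(\bar L+1)n^{-1/2}$. Apply Theorem 4(i) at each input, integrate, and take the infimum over $w$.

*(ii)* If $w$ is admissible, then $Q_{w'}^-(\mathcal Y)\le n^{-1/2}$. Theorem 1 and Minkowski's inequality give
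$$\mathrm{cMMD}(P,S_{w'})\le\mathrm{cMMD}(P,Q_w)+\epsilon_R+5n^{-1/2}.$$
The left side is at most 2, so its square is at most $\{\mathrm{cMMD}(P,Q_w)+\epsilon_R\}^2+20n^{-1/2}$. Take the infimum over admissible $w$.

*(iii)* Suppose that training makes at most $n'$ calls. Partition the input space into $2(n+n')$ cells of equal probability. Choose $r$ attaining $\Lambda_1(N)$, and choose points as in Subsection A.4. On each cell, use the pool of Lemma 2 with an independent uniform $\beta$, and set $P=Q_w$.

Training touches at most half of the cells. Condition on the training record, on a new input in an untouched cell, and on the parameters of all other cells. The parameter of the new cell is still uniform, and calls in other cells amount to internal randomisation. Lemma 2 therefore bounds the average MMD error at this input below by $c\Lambda_1(N)$. Integrating and applying Jensen's inequality, the prior average of $\mathbb E\,\mathrm{cMMD}^2$ is at least $c^2\Lambda_1(N)^2/4$. Some pool attains at least this average. ∎
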